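\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\supp}{\mathop\mathrm{supp}\nolimits}
\newcommand{\graph}{\mathop\mathrm{gr}\nolimits}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{Supports of extreme copulas admit no Borel characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the closed supports of extreme doubly stochastic measures form a complete analytic family of compact sets, so that no Borel or coanalytic condition characterizes them. This holds already for unions of three graphs of increasing homeomorphisms, whereas a Borel criterion exists for two. The supports of bivariate completely dependent copulas are also complete analytic. In dimension at least three, finitely many segments suffice: every analytic subset of $(0,1)$ is the set of parameters at which some affinely moving finite union of segments is the support of an extreme copula, and for rational endpoints the recognition problem is $\Sigma^1_1$-complete.
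\end{abstract}

\end{frontmatter}

\section{Introduction}

An extreme doubly stochastic matrix is recognized from the positions of its nonzero entries. Since Birkhoff posed his Problem 111 \cite{Birkhoff}, there has been a search for a similar geometric description of extreme doubly stochastic measures, or equivalently of extreme copulas (see \cite{AKM} for the history). Douglas \cite{Douglas} and Lindenstrauss \cite{Lindenstrauss} found a functional analytic criterion for extremality. Bene\v{s} and \v{S}t\v{e}p\'an \cite{BS} and Hestir and Williams \cite{HW} described acyclic sets, in general not closed, on which extreme measures are concentrated. The closed support cannot decide whether a given measure is extreme, since an extreme measure can have the whole square as its support \cite{Losert}. There remains the question of which closed sets are supports of extreme measures. For hairpins and other unions of two graphs it was studied in \cite{SS,ST}.

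More is known when extremality is not required. Strassen's theorem \cite{Strassen} determines the closed planar sets that carry a copula, and a recent criterion for being exactly the support of a bivariate copula is reported in \cite[Section 3.4]{BFW}. In every dimension, Ruankong and Sumetkijakan \cite{RS} showed that the support of a copula is essentially closed. They also expressed the support of a bivariate completely dependent copula, the basic example of an extreme copula, as the essential closure of a graph. One might hope to add further conditions of this kind until they become sufficient.

We show that this is impossible. The supports of all copulas form a Borel family of compact sets, but the supports of extreme copulas form a complete analytic family, as do those of bivariate completely dependent copulas. This excludes every criterion made of countably many tests on distances, measures of projections and the like. It also excludes criteria of Hall or duality type, which require such tests to hold for all closed sets or all integrable functions. Non-Borelness has served in the same way to rule out a classification in ergodic theory \cite{FRW}.

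The difficulty begins immediately after the hairpin. A union of two graphs of increasing homeomorphisms carries at most one copula, while for three graphs the problem is already complete analytic (Theorem \ref{plane}). In dimension at least three, it is complete analytic for unions of a fixed number of segments, and every analytic subset of $(0,1)$ is realized by moving their endpoints affinely (Theorem \ref{space} and Corollary \ref{segments}). The case of finitely many segments in the plane is left open.

Section 2 contains definitions and the upper bounds on complexity. Section 3 states two encoding propositions and deduces the main results from them. The two propositions are proved in Section 4.

\section{Preliminaries}

\subsection{Extreme copulas}

We write $\N=\{1,2,\dots\}$, and $\lambda$ is Lebesgue measure. A \emph{$k$-copula} $C$, $k\ge2$, is the distribution function of a probability measure $V_C$ on $[0,1]^k$ with uniform one-dimensional marginals. Its \emph{support} $\supp C$ is the smallest closed set of full $V_C$-measure. The $k$-copulas form a convex set that is compact under uniform convergence, which agrees with weak convergence of the measures.

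\begin{defn}
A $k$-copula is \emph{extreme} if it is an extreme point of this convex set. A $2$-copula $C$ is \emph{completely dependent} if $V_C$ is concentrated on the graph $\graph f$ of a Borel function. It is \emph{mutually completely dependent} if its transpose is completely dependent as well.
\end{defn}

A graph carries at most one copula, so completely dependent copulas are extreme. For closed $S\subseteq[0,1]^k$, put
\[
\mathcal C(S)=\{C\colon V_C(S)=1\}.
\]
This is a face of the set of copulas. Hence a member of $\mathcal C(S)$ is extreme if and only if it is an extreme point of $\mathcal C(S)$.

A measurable set is \emph{essentially dense} in an open interval if it meets every open subinterval in positive measure. In the language of \cite{RS}, its $1$-essential closure contains the interval.

\begin{ex}\label{rotation}
The following well-known example underlies our planar construction. Let $\alpha$ be irrational, and let $S$ be the union of the diagonal and the closure of the graph of $x\mapsto x+\alpha \pmod 1$. A copula in $\mathcal C(S)$ sends a fraction $u(x)$ of the mass at $x$ to $x+\alpha$. Its second marginal is uniform exactly when $u(x+\alpha)=u(x)$ a.e., that is, when $u$ is constant. So $\mathcal C(S)$ is a segment. Its interior points have support $S$ and its two extreme points do not.
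\end{ex}

\subsection{Borel and analytic families of supports}

Let $\mathcal K_k$ be the space of nonempty compact subsets of $[0,1]^k$ with the Hausdorff metric. A subset of a Polish space is \emph{analytic} if it is a projection of a Borel set, and \emph{coanalytic} if its complement is analytic. An analytic set is \emph{complete} if every analytic subset of $\N^\N$ is a continuous preimage of it. A complete analytic set is not coanalytic, and so not Borel \cite{Kechris}.

We reserve $\Sigma^1_1$ for the effective notion \cite{Moschovakis}: a set is $\Sigma^1_1$ if it is defined by an existential quantifier over $\N^\N$ followed by an arithmetical condition. A $\Sigma^1_1$ decision problem is \emph{$\Sigma^1_1$-complete} if every $\Sigma^1_1$ subset of $\N$ reduces to it computably. Such a problem is undecidable, and is not even arithmetical.

\begin{lemma}\label{upper}
Let $k\ge2$.
\begin{enumerate}
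\item The supports of $k$-copulas form a Borel subset of $\mathcal K_k$.
\item The supports of extreme $k$-copulas form an analytic set. So do the supports of completely dependent, and of mutually completely dependent, $2$-copulas.
\item The finite lists of segments with rational endpoints whose union is the support of an extreme $k$-copula form a $\Sigma^1_1$ set.
\end{enumerate}
\end{lemma}

\begin{proof}
For each rational open box $G$, choose a continuous $h_G\ge0$ that is positive exactly on $G$. By compactness, the family of sets $S$ for which some $C\in\mathcal C(S)$ has $\int h_G\,dV_C\ge1/n$ is closed. Taking countable convex combinations, we see that $S$ is a support if and only if, for every $G$ meeting $S$, it lies in this family for some $n$. This proves (1).

Code a copula by its values at rational points. The relation $\supp C=S$ says that $V_C(G)>0$ exactly for those $G$ that meet $S$. Next, $C$ is not extreme if and only if there are a rational point $q$ and $n\in\N$ with the following property: on every uniform grid containing $q$ there is a function $D$ such that $D(q)\ge1/n$ and both $C\pm D$ satisfy the copula axioms on the grid. Sufficiency follows from multilinear interpolation and compactness. For each grid, eliminating $D$ leaves a computable finite list of rational linear inequalities in the values of $C$. So extremality is arithmetical in the code, and quantifying over $C$ gives (3) and the first part of (2).

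Finally, the completely dependent copulas are a continuous image of the closed set of measure-preserving maps in $L^1(0,1)$. They therefore form an analytic set, as does its intersection with its transpose. Quantifying over $C$ again completes the proof.
\end{proof}

\section{Two encodings and the main results}

\subsection{Two encodings}

Enumerate the finite sequences of positive integers as $\sigma_1=\emptyset,\sigma_2,\dots$, each appearing after its proper initial segments. For $j\ge2$, let $p(j)<j$ be the index of the sequence obtained by deleting the last term of $\sigma_j$. Put $p(1)=0$.

Let $\mathcal T$ be the space of sets $T\subseteq\N$ containing $1$, with the product topology. A \emph{branch} of $T$ is an infinite sequence $j_1=1,j_2,\dots$ in $T$ with $p(j_{n+1})=j_n$. The members of $\mathcal T$ having a branch form a complete analytic set, since the ill-founded trees do \cite[27.1]{Kechris}.

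\begin{prop}\label{treeprop}
There is a continuous map $T\mapsto S_T$ from $\mathcal T$ to $\mathcal K_2$ with the following properties.
\begin{enumerate}
\item $S_T$ is the union of the graphs of three increasing homeomorphisms of $[0,1]$, which meet only at $(0,0)$ and $(1,1)$.
\item There is an affine bijection $z\mapsto C_z$ from $[0,1]^\N$ onto $\mathcal C(S_T)$. If $z\in\{0,1\}^\N$, then $C_z$ is mutually completely dependent.
\item Put $z_0=1$. Then $\supp C_z=S_T$ if and only if, for every $i\ge0$,
\begin{equation}\label{clause}
z_i<1\quad\text{or}\quad z_j>0\text{ for some }j\in T\text{ with }p(j)=i.
\end{equation}
\end{enumerate}
\end{prop}

The second encoding concerns finitely many unknown measurable functions $u_1,\dots,u_d\colon(0,1)\to\R$, taken modulo null sets, and a parameter $t\in(0,1)^r$.

\begin{defn}
An \emph{expression} is a finite sum
\[
E(x)=b(t)+\sum_l c_l\,u_{i_l}(\phi_l(x)),\qquad x\in(0,1),
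\]
where the $c_l$ are rational, $b$ is a rational affine function, and the $\phi_l$ are strictly increasing rational affine maps of $(0,1)$ into itself. A \emph{condition} is a triple $(E_0,E_1,E_2)$ of expressions. It requires that
\begin{equation}\label{condition}
E_0+\varepsilon E_1+\varepsilon^2E_2\ge0\ \text{ a.e.,}\qquad\text{for every }\varepsilon\in\{1,\tfrac12,\tfrac14,\dots\}.
\end{equation}
A \emph{system} is a finite list of conditions. A solution is \emph{full} if, for each condition and each $\varepsilon$, the left side of \eqref{condition} is positive on an essentially dense subset of $(0,1)$.
\end{defn}

\begin{defn}
A \emph{rational family of segments} is a family of sets $S_t\subseteq[0,1]^k$, $t\in(0,1)^r$, given as the union of a fixed finite number of segments whose endpoints are rational affine functions of $t$.
\end{defn}

\begin{prop}\label{systemprop}
Suppose that a system has a full solution for every $t\in(0,1)^r$, and that all its solutions are bounded by a constant independent of $t$. Then, for every $k\ge3$, there is a rational family of segments $S_t\subseteq[0,1]^k$ with the following property. For each $t$, there is an affine bijection from the solution set onto $\mathcal C(S_t)$ under which the full solutions correspond exactly to the copulas with support $S_t$. The number of segments does not depend on $k$.
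\end{prop}

\subsection{Supports of extreme bivariate copulas}

Let $\mathcal H_n$ be the family of unions of $n$ graphs of increasing homeomorphisms of $[0,1]$. It is analytic, being a continuous image of a Polish space. The next lemma is essentially the uniqueness theorem of Seethoff and Shiflett \cite{SS}; we include the short proof.

\begin{lemma}\label{two}
A set $S\in\mathcal H_2$ carries at most one copula. Hence it is the support of an extreme copula if and only if it belongs to the Borel family of Lemma \ref{upper}(1).
\end{lemma}

\begin{proof}
Let $S=\graph f_1\cup\graph f_2$ and $O=\{x\colon f_1(x)\ne f_2(x)\}$. The measures of two copulas in $\mathcal C(S)$ agree above the complement of $O$. Above $O$, their difference is the lift of a finite signed measure $\eta$ to $\graph f_1$, minus its lift to $\graph f_2$. Equality of the second marginals shows that $\eta$, and hence $|\eta|$, is invariant under $h=f_2^{-1}\circ f_1$. Each component of $O$ is the disjoint union of the intervals $h^n(J)$, $n\in\Z$, for some half-open interval $J$. These intervals have equal $|\eta|$-measure, so $\eta=0$.
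\end{proof}

\begin{thm}\label{plane}
The members of $\mathcal H_3$ that are supports of extreme copulas form a complete analytic subset of $\mathcal K_2$. Moreover, no coanalytic subset of $\mathcal K_2$ contains all of them while omitting every other member of $\mathcal H_3$ that is the support of a copula. Both statements remain true with ``extreme'' replaced by ``completely dependent'' or by ``mutually completely dependent.''
\end{thm}

\begin{proof}
The three families are analytic by Lemma \ref{upper}. Consider the sets $S_T\in\mathcal H_3$ of Proposition \ref{treeprop}. The choice $z_j=1/2$, $j\in\N$, satisfies \eqref{clause}, so each $S_T$ is the support of a copula.

Suppose that $T$ has a branch, and let $z$ be its indicator function. Then \eqref{clause} holds for all $i$. Thus $S_T$ is the support of the mutually completely dependent copula $C_z$.

Conversely, suppose that $S_T$ is the support of an extreme copula $C_z$. Then $z$ is an extreme point of the cube, so $z\in\{0,1\}^\N$. By \eqref{clause}, whenever $z_i=1$ there is $j\in T$ with $p(j)=i$ and $z_j=1$. Starting from $i=0$, we obtain a branch of $T$.

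Each of the three families therefore has the same preimage under $T\mapsto S_T$, namely the complete analytic set of those $T$ that have a branch. A coanalytic set as in the second statement would have this preimage too, which is impossible.
\end{proof}

\begin{cor}
For every $k\ge2$, the supports of extreme $k$-copulas form a complete analytic subset of $\mathcal K_k$.
\end{cor}

\begin{proof}
The embedding $\iota(x,y)=(x,y,\dots,y)$ induces a continuous map from $\mathcal K_2$ to $\mathcal K_k$. It also induces an affine bijection from $\mathcal C(S)$ onto $\mathcal C(\iota(S))$ that respects supports. Apply Theorem \ref{plane} and Lemma \ref{upper}.
\end{proof}

\begin{rem}
Suppose that a proposed criterion has the form ``for every $\omega$, the pair $(S,\omega)$ satisfies a given Borel condition,'' where $\omega$ ranges over a Polish space. For example, $\omega$ may be a closed set, a sequence of points, a measure or a pair of integrable functions. Such a criterion is coanalytic, so it fails on some $S_T$. Being supports of copulas, all the $S_T$ satisfy the necessary conditions of \cite{RS}.
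\end{rem}

\subsection{Supports of extreme multivariate copulas}

\begin{defn}
An \emph{affine automaton} consists of a rational affine map $v_*\colon(0,1)^r\to[0,1]^q$ and finitely many \emph{moves} $e=1,\dots,m$, with $m\ge2$. Each move is a rational affine map $M_e\colon P_e\to[0,1]^q$ defined on a closed rational polytope $P_e\subseteq[0,1]^q$. A nonempty set of moves is designated as \emph{good}. The automaton \emph{accepts} $t$ if there are moves $e_0,e_1,\dots$, infinitely many of them good, and vectors $v_n$ with
\[
v_0=v_*(t),\qquad v_n\in P_{e_n},\qquad v_{n+1}=M_{e_n}(v_n).
\]
\end{defn}

The next lemma is a version of the familiar link between $\Sigma^1_1$ sets and recurring nondeterministic computations \cite{Harel,AH}.

\begin{lemma}\label{automaton}
Every $\Sigma^1_1$ set $A\subseteq(0,1)^r$ is the set accepted by some affine automaton.
\end{lemma}

\begin{proof}
The $r$-tuples $\xi$ of binary sequences that expand points of $A$ form a $\Sigma^1_1$ set. By the normal form theorem \cite{Moschovakis}, there is a computable predicate $R$ such that $\xi$ belongs to this set if and only if some $\eta\in\N^\N$ satisfies $R(\xi|n,\eta|n)$ for all $n$.

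Consider a nondeterministic program working in rounds. In round $n$, it reads one more binary digit of each coordinate of $t$. It guesses $\eta(n)$ by incrementing a counter for as long as it chooses. It then computes $R(\xi|n,\eta|n)$ and stops if this is false. Otherwise it makes a good move and starts the next round. Some run has infinitely many good moves if and only if $t\in A$.

Storage and computation can be carried out with finitely many counters and control states \cite{Minsky}. Represent the control states by distinct rational values of one coordinate. Represent a counter value $c\ge0$ by a coordinate equal to $2^{-c}$. Increment and decrement become halving and doubling, and the two outcomes of a zero test become the requirements ``$=1$'' and ``$\le1/2$.'' Each input has a coordinate $s$, initially equal to the corresponding coordinate of $t$. A digit is read by applying $s\mapsto2s$ on $[0,1/2]$ or $s\mapsto2s-1$ on $[1/2,1]$. The infinite sequences that can be read in this way are exactly the binary expansions of the input.
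\end{proof}

\begin{thm}\label{space}
Let $k\ge3$ and let $A\subseteq(0,1)^r$ be a $\Sigma^1_1$ set. There is a rational family of segments $S_t\subseteq[0,1]^k$ such that every $S_t$ is the support of a $k$-copula, and
\[
S_t\text{ is the support of an extreme $k$-copula}\iff t\in A.
\]
The number of segments does not depend on $k$.
\end{thm}

\begin{proof}
Take an automaton accepting $A$. By Proposition \ref{systemprop}, it suffices to construct a system with uniformly bounded solutions that has a full solution for every $t$, and has a full solution extreme in its solution set exactly when $t$ is accepted.

There are two ways to impose an inequality $E\ge0$. We call the condition $(E,0,0)$ \emph{visible}. We call the equivalent condition $(E,1,0)$ \emph{hidden}: it never prevents a solution from being full, because $E+\varepsilon>0$. Unless stated otherwise, the inequalities below are hidden, and an equation is a pair of hidden inequalities. By an affine change of variable, they may be imposed on any rational subinterval.

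\emph{Step 1: sequences.} Let $I_n=[3^{-n-1},3^{-n})$ for $n\ge0$. Introduce an unknown $H$, determined by
\[
H=1\text{ on }(\tfrac13,\tfrac12),\qquad H=0\text{ on }(\tfrac12,1),\qquad H(x/3)=H(x).
\]
For every other unknown $u$, impose $|u|\le2$ and
\begin{align*}
|u(2x)-u(x)|&\le4(1-H(x)),&&0<x<\tfrac12,\\
|u(2x/3)-u(x)|&\le4H(x),&&0<x<1.
\end{align*}
These inequalities say that $u$ is invariant under the map equal to $2x$ where $H=1$ and to $2x/3$ where $H=0$. This map preserves each $I_n$. In the coordinate $\log_3x$, it acts on $I_n$ as the rotation by the irrational number $\log_32$. By ergodicity, the inequalities hold exactly when $u$ equals a constant $u_n\in[-2,2]$ on each $I_n$.

We may therefore treat these unknowns as sequences. Using $u(x)$ and $u(x/3)$, we can impose a rational linear inequality between the terms of indices $n$ and $n+1$, for all $n$ at once. Using $I_0$, we can prescribe initial values.

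\emph{Step 2: the automaton.} Introduce a vector sequence $v_n\in[0,1]^q$ and sequences $z^e_n\in[0,1]$, $1\le e\le m$. Impose $v_0=v_*(t)$ and $\sum_ez^e_n\ge1$. The graph of $M_e$ is defined by finitely many rational affine inequalities $\ell(v,v')\ge0$. For each of them, impose
\begin{equation}\label{move}
\ell(v_n,v_{n+1})+K(1-z^e_n)\ge0,
\end{equation}
where the integer $K$ is at least twice the maximum of all the $|\ell|$ on $[0,1]^{2q}$. Thus $z^e_n=1$ forces the move $e$ at time $n$, while $z^e_n\le1/2$ forces nothing.

Introduce a sequence $s_n$ with
\[
2s_n=s_{n+1}+\frac1m\sum_{e\text{ good}}z^e_n,
\]
and impose the \emph{visible} inequality $s\ge0$. The only bounded solution of the recurrence is
\[
s_n=\frac1m\sum_{j\ge0}2^{-j-1}\sum_{e\text{ good}}z^e_{n+j}\in[0,1].
\]
Fullness requires $s_n>0$ for every $n$. This holds exactly when, for infinitely many $n$, some good move $e$ has $z^e_n>0$.

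\emph{Step 3: forcing the values $0$ and $1$.} For each $e$, introduce a sequence $w^e_n$ and the four conditions
\begin{equation}\label{lens}
(z^e,\pm w^e,1),\qquad(1-z^e,\pm w^e,1).
\end{equation}
They are equivalent to
\begin{equation}\label{lensbound}
|w^e_n|\le\inf_{\varepsilon\in\{1,1/2,1/4,\dots\}}\left(\frac{\min(z^e_n,1-z^e_n)}{\varepsilon}+\varepsilon\right).
\end{equation}
The infimum is at most $3/2$, so \eqref{lensbound} is the only effective restriction on $w^e_n$. If $0<z^e_n<1$, the infimum is attained. If $z^e_n\in\{0,1\}$, it is zero. When $w^e=0$, all the inequalities in \eqref{lens} are strict.

This completes the system, whose solutions are bounded by $2$. For every $t$, the choice $z^e_n=1/2$, $w^e_n=0$, $v_n=v_*(t)$ gives a full solution.

\emph{Step 4: extreme full solutions.} Consider a solution that is both extreme and full. Equality holds in \eqref{lensbound}, since otherwise $w^e_n$ alone could be perturbed in both directions. If $0<z^e_n<1$, the infimum is attained, so one of the inequalities in \eqref{lens} is an equality on all of $I_n$. This contradicts fullness. Hence every $z^e_n$ is $0$ or $1$. For each $n$, choose $e_n$ with $z^{e_n}_n=1$, taking a good move whenever possible. By \eqref{move} and the positivity of all the $s_n$, these moves show that $t$ is accepted.

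Conversely, suppose that $t$ is accepted by means of $(e_n)$ and $(v_n)$. Put $z^e_n=1$ if $e=e_n$ and $z^e_n=0$ otherwise, and put $w^e_n=0$. This gives a full solution. If it is the midpoint of two solutions, both have the same $z$, because $0\le z\le1$. Then both have $w=0$ by \eqref{lensbound}, the same $v$ by \eqref{move} and induction, and the same $s$ and $H$. So the solution is extreme.
\end{proof}

\begin{cor}\label{segments}
There is an integer $N$ such that the following hold for every $k\ge3$.
\begin{enumerate}
\item For every analytic set $A\subseteq(0,1)$, there are at most $N$ segments in $[0,1]^k$, whose endpoints are real affine functions of $t\in(0,1)$, such that their union is the support of an extreme $k$-copula exactly when $t\in A$.
\item Deciding whether a union of at most $N$ segments with rational endpoints is the support of an extreme $k$-copula is $\Sigma^1_1$-complete.
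\end{enumerate}
\end{cor}

\begin{proof}
There is a $\Sigma^1_1$ subset of $(0,1)^2$ whose vertical sections include all analytic subsets of $(0,1)$ \cite[Chapter 3]{Moschovakis}. Applying Theorem \ref{space} to it and fixing the first parameter gives (1). For (2), let $P\subseteq\N$ be $\Sigma^1_1$-complete and apply the theorem to $\{1/(n+1)\colon n\in P\}$. Then $n\mapsto S_{1/(n+1)}$ is a computable reduction. The upper bound is Lemma \ref{upper}(3).
\end{proof}

\section{Proofs of the encoding propositions}

\subsection{Three increasing homeomorphisms}

We fix three curves in $\R^2$ and encode $T$ in a pair of marginals. Each index $j$ receives its own copy of Example \ref{rotation}, modified so that it visits certain test arcs.

\begin{proof}[Proof of Proposition \ref{treeprop}]
\emph{Step 1: the curves.} Put
\[
a=0.02,\qquad b=\sqrt2\,a,\qquad c=0.2,\qquad \delta_i=2^{-i}/200\quad(i\ge0).
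\]
Define numbers $\tau_n\in(0,1/2)$, $n\in\Z$, by $\tau_{6i}=\delta_i$ for $i\ge0$, by
\[
\begin{array}{c|ccccc}
n&6j+1&6j+2&6j+3&6j+4&6j+5\\ \hline
\tau_n&c-a+\delta_{p(j)}&c-a-\delta_j&c&b&a
\end{array}
\]
for $j\ge1$, and by $\tau_n=a$ for all other $n$. Let $g(x)=x+\tau_n$ on $[n,n+1/2]$, and extend $g$ affinely over the remaining intervals. It is an increasing homeomorphism of $\R$ with $x<g(x)<x+1$. Let $\Gamma\subseteq\R^2$ be the union of the three disjoint curves $y=x$, $y=g(x)$ and $y=x+1$.

Regard $\Gamma$ as the edge set of a bipartite graph on a left and a right copy of $\R$. For $n\in\Z$ and $s\in[0,1)$, let $L(n,s)$ and $R(n,s)$ be the two copies of $n+s$. We say that they lie at \emph{level} $n$ in \emph{column} $s$. The two straight lines make each column a path
\[
\dots,\ R(n,s),\ L(n,s),\ R(n+1,s),\ L(n+1,s),\ \dots
\]
The edges in $\graph g$ are called \emph{rungs}. Each vertex belongs to exactly one rung. For $s\le1/2$, the rung at $L(n,s)$ leads to $R(n,s+\tau_n)$. Crossing a rung \emph{forward} means crossing it from left to right. The levels $6j+1,\dots,6j+5$ form \emph{window} $j$.

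\emph{Step 2: detours.} A \emph{type} is a pair $o=(j,\pm)$ with $j\in\N$. Put $d_{(j,+)}=\delta_{p(j)}$ and $d_{(j,-)}=-\delta_j$. For $s\in(0,b)$, the \emph{detour} $(o,s)$ visits the columns
\[
s,\qquad s+c,\qquad s+c+d_o,\qquad s+a
\]
in this order, using three rungs:
\begin{itemize}
\item for $o=(j,+)$: level $6j+3$ forward, level $6p(j)$ forward, level $6j+1$ backward;
\item for $o=(j,-)$: level $6j+3$ forward, level $6j$ backward, level $6j+2$ backward.
\end{itemize}
Between consecutive rungs, it runs along their common column. It stays within the levels $0,\dots,6j+5$. Its two middle columns are called \emph{outer} and lie in $(0.19,0.24)$. The columns in $[0,a+b)\subseteq[0,0.05)$ are called \emph{inner}.

We choose Borel sets $D_o\subseteq(0,b)$, each essentially dense in $(0,b)$, with the following property.
\begin{quote}
$(*)$ Let $(o,s)\ne(o',s')$, where $s\in D_o$, $s'\in D_{o'}$, and $o,o'$ have indices $j,j'$. Then no column of the first detour differs from a column of the second by $0$ or by $\pm\tau_n$ with $0\le n\le6\max(j,j')+5$.
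\end{quote}
This asks that $s-s'$ avoid a certain finite set $Q_{o,o'}$ containing $0$. To achieve it, enumerate the pairs $(o,J)$, where $J\subseteq(0,b)$ is a rational open interval. At the step $(o,J)$, we add to $D_o$ a Cantor set of positive measure inside $J$. The finitely many earlier Cantor sets, translated by the relevant sets $Q_{o,o'}$, form a closed nowhere dense set. Place the new Cantor set in a subinterval of $J$ that avoids this set and is shorter than every nonzero $|x|$ with $x\in Q_{o,o}$. Then $(*)$ holds. In particular, the sets $D_o$ are disjoint.

\emph{Step 3: paths.} Let $\rho$ be the irrational rotation of $[0,a+b)$ given by $\rho(s)=s+a$ for $s<b$ and $\rho(s)=s-b$ for $s\ge b$. Fix $T\in\mathcal T$. Call all types $(j,-)$ \emph{active}, and call $(j,+)$ active if $j\in T$. For each $j\in\N$, pass from column $s$ to column $\rho(s)$ as follows:
\begin{itemize}
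\item if $s\ge b$, cross the rung of level $6j+4$ backward;
\item if $s\in D_o$ for an active type $o=(j,\pm)$, follow the detour $(o,s)$;
\item otherwise, cross the rung of level $6j+5$ forward.
\end{itemize}
Join consecutive rungs along their common column. Consecutive rungs are distinct, because for a given $j$ each level is crossed in only one direction. Every orbit of $\rho$ thus gives a two-sided infinite directed path, said to have \emph{index} $j$.

The paths of index $j$ visit each inner column exactly once, and do so inside window $j$. By $(*)$, each outer column is visited at most once by all paths together. So the paths are simple and pairwise disjoint. We claim that
\begin{quote}
$(**)$ every edge of $\Gamma$ whose two ends lie on paths is an edge of a path.
\end{quote}

In an outer column, the visited vertices are consecutive on one path. In an inner column the same holds within each window, and the windows are separated by unvisited levels. This proves $(**)$ for edges within a column. Now consider a rung with visited ends $L(n,s)$ and $R(n,s')$, where $s'=s+\tau_n>s$.

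Suppose that both columns are inner. Then $n$ lies in some window $j$ and $\tau_n<0.05$, so $n=6j+4$ or $n=6j+5$. In the first case $s'\ge b$, and the rung is the one by which the path leaves column $s'$. In the second case, $L(n,s)$ is the last vertex of its column in the window. It can therefore be visited only as an end of a rung on the path.

Suppose that $s$ is inner and $s'$ is outer. Then $n$ lies in some window $j$ and $\tau_n>0.14$, so $n\le6j+3$. An inner column is visited at such a level only if a detour of some type $o=(j,\pm)$ begins or ends there. By $(*)$, column $s'$ belongs to the same detour. Hence
\[
s'-s\in\{c,\ c+d_o,\ c-a,\ c-a+d_o\}.
\]
Compare these numbers with $\tau_{6j+1},\tau_{6j+2},\tau_{6j+3}$. Since $0<\delta_i\le a/4$ for all $i$, the only coincidences give the first and the last rung of this detour.

Finally, suppose that both columns are outer. By $(*)$ they belong to one detour, of type $o$ say, so $\tau_n=|d_o|$. Only one level has this shift, and the rung is the middle rung of the detour. This proves $(**)$.

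\emph{Step 4: measures.} Let $X_j$ and $Y_j$ be the sets of left and right vertices on paths of index $j$. They are bounded Borel sets of positive Lebesgue measure. For $x\in X_j$, let $f^1_j(x)$ be the next vertex on its path and $f^0_j(x)$ the previous one. Both maps are bijections from $X_j$ onto $Y_j$, and they are translations on the pieces of a finite Borel partition. So they preserve $\lambda$. Let $\gamma^1_j$ and $\gamma^0_j$ be the lifts of $\lambda|_{X_j}$ to their graphs, normalized to have mass $2^{-j-1}$. These two measures are mutually singular and have the same marginals.

For $i\ge0$, let the \emph{test arc} $A_i$ be the part of $\graph g$ above the interval $(6i+0.2,\,6i+0.21)$. It is relatively open in $\Gamma$. We next construct a measure that covers the rest of $\Gamma$ and cannot be rearranged.

Let $B_1,B_2,\dots$ be open arcs forming a base of $\Gamma\setminus\bigcup_i\overline{A_i}$. Choose successively Cantor sets $Z_n\subseteq B_n$ with Lebesgue-null projections, so that distinct edges in $Z=\bigcup_nZ_n$ never have equal or adjacent ends. This is possible for two reasons. The ends of the earlier edges and their neighbors form a closed nowhere dense set on each side. Also, the three curves are disjoint and closed, so the rectangle spanned by a sufficiently short subarc meets $\Gamma$ only in that subarc.

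Put an atomless measure of mass $2^{-n-1}$ on $Z_n$, and let $\gamma_*$ be the sum of these measures. Its support is $\Gamma\setminus\bigcup_iA_i$. For $z\in[0,1]^\N$, define the probability measure
\[
\gamma_z=\gamma_*+\sum_{j\in\N}\bigl(z_j\gamma^1_j+(1-z_j)\gamma^0_j\bigr).
\]
The map $z\mapsto\gamma_z$ is affine and injective. The marginals $\mu_1,\mu_2$ of $\gamma_z$ do not depend on $z$. They are atomless, and they have full support because $\supp\gamma_*$ contains the line $y=x$.

\emph{Step 5: there are no other couplings.} Let $\gamma$ be a measure on $\Gamma$ with marginals $\mu_1,\mu_2$. The ends of the edges in $Z$, together with their neighbors, form a Lebesgue-null set $W$, because $g$ is piecewise affine. The marginals are concentrated on the ends of edges in $Z$ and on the path vertices outside $W$. By $(**)$ and the choice of $Z$, an edge joining two such vertices either belongs to $Z$ or is a path edge with both ends outside $W$.

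The first marginal now shows that
\[
\gamma=\gamma_*+\sum_j\bigl(u_j(x)\gamma^1_j+(1-u_j(x))\gamma^0_j\bigr)
\]
for some measurable functions $u_j\colon X_j\to[0,1]$. The second marginal gives $u_j(x)+1-u_j(x')=1$ for a.e.\ $x$, where $x'$ is the next left vertex on the path of $x$. So $u_j$ is constant along almost every path, and it defines a measurable $\rho$-invariant function on $[0,a+b)$. By ergodicity, $u_j$ equals a constant $z_j$ almost everywhere. Thus $\gamma=\gamma_z$.

If $z\in\{0,1\}^\N$, then $\gamma_z$ is concentrated on $Z$ together with the edges of the graphs of the $f_j^{z_j}$ that avoid $W$. No two of these edges share an end, so they form the graph of a Borel injection.

\emph{Step 6: supports.} Rungs of level $6i$ are used by only two kinds of detours. Those of type $(i,-)$, which exist for $i\ge1$, cross them backward and so contribute to $\gamma^0_i$. Those of type $(j,+)$, with $j\in T$ and $p(j)=i$, cross them forward and so contribute to $\gamma^1_j$. The left ends of these rungs have columns in $D_{(i,-)}+c-\delta_i$ and in $D_{(j,+)}+c$, respectively. Each of these sets is essentially dense in $(0.2,0.21)$. Therefore $A_i\subseteq\supp\gamma_z$ if \eqref{clause} holds, and $\gamma_z(A_i)=0$ if it fails. It follows that $\supp\gamma_z=\Gamma$ exactly when \eqref{clause} holds for all $i$.

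Finally, the distribution functions $F_1,F_2$ of $\mu_1,\mu_2$ are increasing homeomorphisms from $\R$ onto $(0,1)$. Put
\[
S_T=(F_1\times F_2)(\Gamma)\cup\{(0,0),(1,1)\},
\]
and let $V_{C_z}$ be the image of $\gamma_z$ under $F_1\times F_2$. Copulas give no mass to the two corners, so (1)--(3) follow. The set $\Gamma$, the sets $D_o$ and the measure $\gamma_*$ do not depend on $T$. The measures $\gamma^0_j,\gamma^1_j$ have mass $2^{-j-1}$ and depend only on whether $j\in T$. Hence $F_1,F_2$ depend continuously on $T$ in the uniform norm, and $S_T$ depends continuously on $T$ in the Hausdorff metric.
\end{proof}

\subsection{Finitely many segments}

Below, two axes are used to copy the unknowns, and the third is used to impose equations. This adapts to functions the method by which De Loera and Onn \cite{DO} represent rational polytopes as three-way transportation polytopes.

\begin{proof}[Proof of Proposition \ref{systemprop}]
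\emph{Step 1: reduction to equations.} For each condition $(E_0,E_1,E_2)$, introduce an unknown $y$ defined by
\[
y\bigl(2^{-n-1}(1+x)\bigr)=E_0(x)+2^{-n}E_1(x)+4^{-n}E_2(x),\qquad n\ge0,\ 0<x<1.
\]
The polynomial $8X^3-14X^2+7X-1$ has the roots $1$, $1/2$ and $1/4$. So this infinite list is equivalent to its cases $n=0,1,2$ together with the single equation
\[
8y(x/8)-14y(x/4)+7y(x/2)-y(x)=0,\qquad 0<x<1.
\]
The condition becomes $y\ge0$, and its fullness requirement becomes essential density of $\{y>0\}$.

Impose $|u_i|\le B$ and $0\le y\le B$, where the integer $B$ exceeds a common bound for all the $|u_i|$ and $y$ over all solutions and all $t$. This does not change the solution set. Rescale each unknown affinely so that its bounds become $0$ and $1$, and write $\bar u=1-u$. We now have finitely many equations in unknowns $u\colon(0,1)\to[0,1]$. A solution is full exactly when every $u$ and every $\bar u$ is positive on an essentially dense set.

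Replacing $-u$ by $\bar u-1$, we make all coefficients positive. After multiplying by an integer and repeating terms, each equation takes the form
\begin{equation}\label{normal}
\sum_l\phi_l'\,v_l(\phi_l(x))=\beta(t),
\end{equation}
where each $v_l$ is some $u$ or $\bar u$, and $\phi_l'$ is the slope of $\phi_l$. Its \emph{complement} is the equivalent equation
\begin{equation}\label{complement}
\sum_l\phi_l'\,\bar v_l(\phi_l(x))=\bar\beta(t),\qquad\bar\beta(t)=\sum_l\phi_l'-\beta(t).
\end{equation}
Both $\beta(t)$ and $\bar\beta(t)$ are positive, since a full solution exists. Include among the equations \eqref{normal} the identity $u(x)+\bar u(x)=1$ for every unknown $u$.

\emph{Step 2: the segments.} On each of three axes, we place intervals called \emph{blocks} end to end, starting at $0$. On the third axis, each equation \eqref{normal} receives a block of length $\beta(t)$, and its complement receives one of length $\bar\beta(t)$. Parametrize each of these blocks affinely by $[0,1]$.

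Fix an unknown $u$, and consider the terms of the equations \eqref{normal} that involve $u$ or $\bar u$, counted with repetition. Cut $(0,1)$ at the endpoints of the ranges of their maps $\phi_l$. For each resulting interval $P$, list the terms whose range contains $P$, indexed by $j\in\Z/m\Z$. Here $m\ge2$, because of the identity just added. For each $j$, take new blocks $X_j$ on the first axis and $Y_j$ on the second, both parametrized by $P$ through translations.

For each $j$, define segments $\Sigma_j$ and $\bar\Sigma_j$, parametrized by $s\in\overline P$, as follows. The first two coordinates of $\Sigma_j$ have parameter $s$ in $X_j$ and $Y_j$. Those of $\bar\Sigma_j$ have parameter $s$ in $X_j$ and $Y_{j+1}$. Let $\phi$ be the map of the $j$th term. This term involves $u$ in one of the two equations \eqref{normal}, \eqref{complement}, and $\bar u$ in the other. The third coordinate of $\Sigma_j$ has parameter $\phi^{-1}(s)$ in the block of the equation where it involves $u$. The third coordinate of $\bar\Sigma_j$ has the same parameter in the other block.

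On each axis, the total length of the blocks is the sum $\Lambda$ of the slopes of all terms of all equations \eqref{normal}. This is a rational number independent of $t$. The endpoints of the segments are rational affine functions of $t$. Distinct segments use distinct pairs of blocks on the first two axes, so they can meet only at endpoints.

\emph{Step 3: the correspondence.} Consider a measure on the union of the segments whose first two marginals are Lebesgue measure on $[0,\Lambda]$. It has densities $d_j$ on $\Sigma_j$ and $\bar d_j$ on $\bar\Sigma_j$ with respect to $ds$. The two marginal conditions say precisely that
\[
d_j+\bar d_j=1,\qquad\bar d_j+d_{j+1}=1.
\]
Thus all the $d_j$ equal one function with values in $[0,1]$, which we take to be $u|_P$, and all the $\bar d_j$ equal $\bar u|_P$.

The image of $v(s)\,ds$ under $\phi^{-1}$ is $\phi'\,v(\phi(x))\,dx$. Lebesgue measure on a block of length $\beta(t)$ is $\beta(t)\,dx$. So the third marginal is Lebesgue measure exactly when all the equations \eqref{normal} and \eqref{complement} hold. The measure has the whole union as its support exactly when all its densities are positive on essentially dense sets, that is, when the solution is full.

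Dividing lengths and masses by $\Lambda$ proves the proposition for $k=3$. For larger $k$, apply the embedding $(x_1,x_2,x_3)\mapsto(x_1,x_2,x_3,\dots,x_3)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKM} N. Ahmad, H.K. Kim, R.J. McCann, Optimal transportation, topology and uniqueness, Bull. Math. Sci. 1 (2011) 13--32.

\bibitem{AH} R. Alur, T.A. Henzinger, A really temporal logic, J. ACM 41 (1994) 181--204.

\bibitem{BS} V. Bene\v{s}, J. \v{S}t\v{e}p\'an, The support of extremal probability measures with given marginals, in: Mathematical Statistics and Probability Theory, Vol.~A, Reidel, Dordrecht, 1987, pp. 33--41.

\bibitem{Birkhoff} G. Birkhoff, Lattice Theory, revised ed., American Mathematical Society, New York, 1948.

\bibitem{BFW} J. Borga, V. F\'eray, P. Winkler, Permutons, arXiv:2611.12104 (2026).

\bibitem{DO} J.A. De Loera, S. Onn, All linear and integer programs are slim 3-way transportation programs, SIAM J. Optim. 17 (2006) 806--821.

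\bibitem{Douglas} R.G. Douglas, On extremal measures and subspace density, Michigan Math. J. 11 (1964) 243--246.

\bibitem{FRW} M. Foreman, D.J. Rudolph, B. Weiss, The conjugacy problem in ergodic theory, Ann. of Math. 173 (2011) 1529--1586.

\bibitem{Harel} D. Harel, Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness, J. ACM 33 (1986) 224--248.

\bibitem{HW} K. Hestir, S.C. Williams, Supports of doubly stochastic measures, Bernoulli 1 (1995) 217--243.

\bibitem{Kechris} A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

\bibitem{Lindenstrauss} J. Lindenstrauss, A remark on extreme doubly stochastic measures, Amer. Math. Monthly 72 (1965) 379--382.

\bibitem{Losert} V. Losert, Counterexamples to some conjectures about doubly stochastic measures, Pacific J. Math. 99 (1982) 387--397.

\bibitem{Minsky} M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, 1967.

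\bibitem{Moschovakis} Y.N. Moschovakis, Descriptive Set Theory, second ed., American Mathematical Society, Providence, 2009.

\bibitem{RS} P. Ruankong, S. Sumetkijakan, Essential closures and supports of multivariate copulas, arXiv:1204.5623 (2012).

\bibitem{SS} T.L. Seethoff, R.C. Shiflett, Doubly stochastic measures with prescribed support, Z. Wahrsch. Verw. Gebiete 41 (1978) 283--288.

\bibitem{ST} H. Sherwood, M.D. Taylor, Doubly stochastic measures with hairpin support, Probab. Theory Related Fields 78 (1988) 617--626.

\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423--439.

\end{thebibliography}

\end{document}
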